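# Navigating a Mobile Robot over Distributed Sensor Networks with One Communication Round per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with linear dynamics and bounded uncertainties is steered by the estimate of one node of a distributed sensor network (DSN). The other nodes are not told the control input. He, Hashemi and Johansson bounded the estimation error and the tracking deviation when the sensors run sufficiently many consensus rounds per sampling step. We show that their estimator, with different gains, needs only one round. For every stabilizable and collectively detectable system on a connected graph, periodic estimator gains give bounds of the same form. The consensus step size and the stabilizing feedback gain must be generic, and the latter must vanish on the nilpotent part of the dynamics, if there is one. Constant gains achieve one round on every such network if and only if the system matrix has spectral radius at most one. In that case, small constant gains also tolerate uniformly jointly connected switching graphs and arbitrary changes of the node read by the robot. For general plants and positive semidefinite consensus weights, constant gains tolerate changes of that node once the number of rounds is a gain-dependent multiple of the uniform mixing time. A scalar plant shows that this order is necessary on every graph. The constants in the one-round bounds can be large.

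**Index Terms.** Navigation, distributed estimation, periodic gains, low-gain design, switching networks, trajectory tracking.

## I. Introduction

A robot without its own positioning system can be navigated by sensors installed in its surroundings. In the architecture of He, Hashemi and Johansson [1], the robot reads the estimate of one sensor and applies a static feedback law. It transmits only when a task ends, so every other sensor must predict the input from its own estimate. The main theorem of [1] bounds the estimation error and the tracking deviation, provided that the number $L$ of consensus rounds per sampling step exceeds a threshold. On a long, sparse network this threshold is very large.

When the input is absent or known to all nodes, one round is known to suffice. The observers in [2], [3] use additional states, and those in [4], [5] decompose the state according to what each sensor observes. The unaugmented design in [6] works whenever a certain matrix inequality is feasible. Switching graphs are treated in [7], [8]. Khan and Jadbabaie [9] study how much instability a one-round estimator with constant gains can track.

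An unknown input couples estimation with control, because disagreement between sensors then acts on the plant. The predicted-input observer in [10] and the discrete-time unknown-input observer in [11] use several rounds per step. Liu, Wang, Fullmer and Morse [12] avoid inner rounds by attaching an extra dynamic compensator to one node, so one round is attainable if the estimator may be enlarged. We ask whether it is attainable by the estimator of [1] itself, in which a sensor holds one $n$-vector and mixes it with scalar Laplacian weights. We know of no earlier answer to this question.

### Contributions

1. We remove the condition on $L$ from the main theorem of [1] by choosing the estimator gains (Theorem 1). For generic feedback gains and step sizes, as specified there, periodic gains work for every plant allowed in [1]. Constant gains work if $\rho(A)\le1$, with any Jordan structure. This case includes the robot of [1].

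2. We give a condition on constant gains under which the graph and the sensor read by the robot may change at every step (Theorem 2). If $\rho(A)\le1$, it can be met with $L=1$ on uniformly jointly connected graphs.

3. We prove two converses for constant gains (Theorem 3). If $\rho(A)>1$, some trees with $N$ sensors need at least order $N/\log N$ rounds. For positive semidefinite weights and an arbitrary contact sensor, the uniform mixing time is the worst-case order of $L$ on every graph.

Several tools come from elsewhere. Time-varying gains in decentralized control go back to Anderson and Moore [13]. Annihilating a state by memoryless output feedback is the subject of Artstein and Weiss [14], who treat single-input single-output systems. We use that idea for the multi-channel error system of [1]. Lemma 3 is a form of the parametric Lyapunov low-gain design [15]. The first converse uses power sums in the manner of Turán [16], together with Taylor domination [17].

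Section II states the problem and Section III describes the architecture. The results are in Section IV, and two closed-form designs are in Section V. Section VI concludes. The Appendix contains the main proofs.

**Notations.** Norms are Euclidean or spectral, and $\rho(\cdot)$ is the spectral radius. A matrix is Schur if its spectral radius is below one. The vectors $\iota_1,\dots,\iota_N$ form the standard basis of $\mathbb R^N$, $\mathbf 1$ is their sum, and $J=\mathbf 1\mathbf 1^{\sf T}/N$. We write $\otimes$ for the Kronecker product, $\operatorname{col}$ for vertical stacking and $\dagger$ for the pseudoinverse. A property holds for *generic* elements of a linear space if it holds outside the zero set of a nonzero polynomial on that space.

## II. Problem Formulation

### A. Motivating example

Consider a robot with double-integrator dynamics in a corridor. There are $N\ge9$ position sensors, each communicating with the adjacent ones. For any choice of gains, the hypothesis of [1, Theorem 1] requires $L\ge N^2/50$ (see Remark 1). One hundred sensors must therefore exchange their estimates at least 200 times between two measurements. Section V-A gives explicit gains for which one exchange is enough.

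### B. Model of the controlled robot

The robot obeys

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad \|w(t)\|\le q_w, \tag{1}$$

with $x(t)\in\mathbb R^n$. In each task, the robot and the sensors know a reference trajectory satisfying $r(t+1)=Ar(t)+Bu_r(t)$.

**Assumption 1.** The pair $(A,B)$ is stabilizable.

A gain $K$ is *stabilizing* if $F=A+BK$ is Schur. As in [1], every design uses such a gain.

**Definition 1.** Task $\eta$ is accomplished once $\|D_\eta x(t)-c_\eta\|\le R_\eta$ has held at $\mathbb T_\eta+1$ consecutive instants. The matrix $D_\eta$, center $c_\eta$, radius $R_\eta$ and dwell time $\mathbb T_\eta$ are given.

Until Section IV-D we consider one task and count time from its start.

### C. Model of sensor networks

There are $N\ge2$ active sensors, with measurements

$$y_i(t)=C_ix(t)+v_i(t),\qquad \|v_i(t)\|\le q_v. \tag{2}$$

A sensor with $C_i=0$ acts as a relay. The sensors communicate over an undirected graph with Laplacian $\mathcal L$.

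**Assumption 2.** The pair $(A,\operatorname{col}(C_i))$ is detectable.

**Assumption 3.** The graph is connected.

One consensus round applies the matrix $W=I-\alpha\mathcal L$, where $0<\alpha<2/\lambda_{\max}(\mathcal L)$. Under Assumption 3, $\lambda_c:=\|W-J\|<1$. We put $P=W^L$. Bounds $e_0\ge\max_i\|\hat x_i(0)-x(0)\|$ and $h_0\ge\|x(0)-r(0)\|$ are given. The gains are computed offline from the full model.

### D. Problem of interest

1. Can the errors be bounded with $L=1$? (Theorem 1)
2. Can the graph and the sensor read by the robot change without notice? (Theorem 2)
3. When do constant gains require many rounds? (Theorem 3)

## III. Estimation and Control Architecture

### A. Distributed estimator and feedback control

Sensor $i$ computes

$$\begin{aligned}
\hat u_i(t)&=K(\hat x_i(t)-r(t))+u_r(t),\\
\tilde x_i(t)&=A\hat x_i(t)+B\hat u_i(t)+G_i(t)\big(y_i(t)-C_i\hat x_i(t)\big),\\
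\hat x_i(t+1)&=\textstyle\sum_jP_{ij}\tilde x_j(t).
\end{aligned}\tag{3}$$

The last line takes $L$ rounds. The robot reads a *contact sensor* $s$ and applies $u(t)=\hat u_s(t)$.

With constant $G_i$, this is exactly the scheme of [1]. Periodic gains are read from a stored table, using the clock that already indexes the reference trajectory.

### B. Error dynamics

Let $e_i=\hat x_i-x$ and $E=\operatorname{col}(e_i)$, and define

$$M=P\otimes F-\mathbf 1\iota_s^{\sf T}\otimes BK,\qquad \mathbf B_i=P\iota_i\otimes I_n,\qquad \mathbf C_i=\iota_i^{\sf T}\otimes C_i .$$

Subtracting (1) from (3) gives

$$E(t+1)=ME(t)+\sum_i\mathbf B_ig_i(t)-\mathbf 1\otimes w(t),\qquad g_i=G_i(v_i-C_ie_i). \tag{4}$$

We call $g_i$ the *injection* of sensor $i$.

**Definition 2.** A design is *stable* if there are $c>0$ and $\theta\in(0,1)$ such that, for all $e_0,q_w,q_v$, some sequence $\bar h_e$ satisfies

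$$\max_i\|\hat x_i(t)-x(t)\|\le\bar h_e(t)\le c(\theta^te_0+q_w+q_v) \tag{5}$$

for all $t\ge0$ and all admissible initial errors and uncertainties.

This is the form of the estimation bound in [1, Theorem 1].

**Lemma 1.** Every stable design satisfies $\|x(t)-r(t)\|\le\bar h_c(t)$, where

$$\bar h_c(t)=\|F^t\|h_0+\sum_{k=0}^{t-1}\Big(\|F^kBK\|\,\bar h_e(t-1-k)+\|F^k\|q_w\Big). \tag{6}$$

For a fixed graph and contact sensor, a design with periodic or constant gains is stable if and only if the product of the matrices $M-\sum_i\mathbf B_iG_i(t)\mathbf C_i$ over one period is Schur. If $\Phi$ denotes their transition matrix, one can take

$$\bar h_e(t)=\sqrt N\Big(\|\Phi(t,0)\|e_0+\sum_{k=0}^{t-1}\|\Phi(t,k+1)\|\big(q_w+q_v\max_i\|G_i(k)\|\big)\Big). \tag{7}$$

*Proof.* The deviation $z=x-r$ obeys $z(t+1)=Fz(t)+BKe_s(t)+w(t)$, which gives (6). Solving (4) gives (7), and this satisfies (5) if the product over a period is Schur. Conversely, (5) with $q_w=q_v=0$ forces the powers of that product to tend to zero. ∎

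Thus $\bar h_c$ is also bounded by a decaying exponential plus a multiple of $q_w+q_v$.

**Remark 1.** If $\rho(A)\ge1$, tuning the gains cannot make the hypothesis of [1, Theorem 1] mild. Put $Z=\sum_iG_iC_i/N$, let $Q$ solve $(A-Z)^{\sf T}Q(A-Z)+I=Q$, and put $\ell_Q=\lambda_{\max}(Q)$. The hypothesis implies

$$\lambda_c^{-L}\ge\sqrt3\,\|F\|,\qquad \lambda_c^{-L}\ge3\sqrt N\,\|BK\|\,\ell_Q\|Z\|.$$

Let $\xi$ be a unit eigenvector of $A$ whose eigenvalue has modulus at least one. In the norm defined by $Q$,

$$1=|\xi|_Q^2-|(A-Z)\xi|_Q^2\le2|\xi|_Q|Z\xi|_Q\le2\ell_Q\|Z\|.$$

Since $\|F\|+\|BK\|\ge1$, it follows that $\lambda_c^L\le1/\sqrt3+2/(3\sqrt N)$. This is below $0.8$ for $N\ge9$. On a path, $\lambda_c\ge1-\pi^2/N^2$, so $L\ge N^2/50$.

## IV. Performance Analysis

### A. Upper bounds of estimation error and tracking deviation

Let $\mathcal K_0$ be the space of feedback gains that vanish on $\mathcal X_0=\ker A^n$. If $A$ is invertible, as it is for a sampled continuous-time model, $\mathcal K_0$ contains all gains. In general, the stabilizing gains form a nonempty open subset of $\mathcal K_0$. Indeed, the system induced on $\mathbb R^n/\mathcal X_0$ is stabilizable, and $A$ is nilpotent on $\mathcal X_0$.

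**Theorem 1.** Let Assumptions 1–3 hold. Fix any contact sensor and any $L\ge1$, for instance $L=1$.

(a) Suppose that $P$ is invertible and has no zero diagonal entry. For generic $K\in\mathcal K_0$, if $K$ is stabilizing, there are periodic gains $G_i(t)$ of period at most $5n^2N^2$ for which the design is stable.

(b) Suppose that $\rho(A)\le1$. For generic $K$, if $K$ is stabilizing, there are constant gains $G_i$ for which the design is stable.

In both cases, every sensor's estimation error is bounded by (7) and the tracking deviation by (6).

*Proof.* See Appendix B. ∎

The condition on $P$ excludes only finitely many values of $\alpha$, and it holds whenever $\alpha<1/\lambda_{\max}(\mathcal L)$.

Some feedback gains must be excluded. Take $A=B=1$, $K=-1$ and $L=1$, with every measuring sensor at least two hops from $s$. Then $\hat x_s(t)=r(t)$ for all $t\ge1$, whatever the gains $G_i(t)$.

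**Remark 2.** We do not claim that $c$ and $\theta$ are as good as those obtained with many rounds. Some loss is unavoidable. Let $A=a>1$ and $L=1$, and let the nearest measuring sensor be $\ell\ge1$ hops from $s$. Then $w(t-\ell)$ cannot influence $\hat x_s$ up to time $t$. Every estimator therefore has worst-case error at least $a^{\ell-1}q_w$.

### B. Upper bounds under switching

Now let the contact sensor $s(t)$ be arbitrary and unknown to the network. Let $P(t)$ be a product of $L$ matrices $I-\alpha\mathcal L$, each with $\alpha\lambda_{\max}(\mathcal L)<2$. The graphs have the same nodes, but they may change in every round and need not be connected. Let $(d_k)$ be a bounded sequence such that

$$\big|N\,[P(t+k-1)\cdots P(t)]_{ij}-1\big|\le d_k\qquad\text{for all }t,i,j\text{ and }k\ge1. \tag{8}$$

Choose a set $\mathcal I$ of sensors. Put $G_i=NH_i$ for $i\in\mathcal I$ and $G_i=0$ otherwise. Let $C=\operatorname{col}(C_i)_{i\in\mathcal I}$, let $H$ be the block row of the $H_i$, and define

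$$A_H=A-HC,\qquad c_C=\Big(\sum_{i\in\mathcal I}\|C_i\|^2\Big)^{1/2},$$

$$\gamma=c_C\Big(1+\sum_{k\ge0}\|CA_H^kH\|\Big)+\sum_{k\ge0}\|CA_H^kBK\|.$$

**Theorem 2.** (a) Suppose that $F$ and $A_H$ are Schur and that

$$\gamma\sum_{k\ge0}d_{k+1}\|F^kH\|<1. \tag{9}$$

Then the design is stable. The same sequence $\bar h_e$, given in (14), is valid for all contact sequences and all graph sequences satisfying (8).

(b) Let Assumptions 1 and 2 hold, let $\rho(A)\le1$, and let $d_k=c_1\lambda^k$ with $\lambda\in(0,1)$. Then some constant gains $K,H$ satisfy the hypotheses of (a). They depend only on $A$, $B$, the $C_i$, $c_1$ and $\lambda$.

*Proof.* See Appendix C. ∎

Part (b) applies with $L=1$ and a fixed $\alpha\le1/N$ if the union of the graphs over every window of some fixed length is connected. To see this, note that each factor is symmetric with spectrum in $(-1,1]$, so it shortens every vector that it does not fix. The product over a window is therefore a strict contraction on $\mathbf 1^\perp$. There are only finitely many such products, which gives (8) with $d_k=c_1\lambda^k$.

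For a fixed connected graph with $W\succeq0$, the uniform mixing time [18] is

$$\tau=\min\Big\{l\ge1:\ \max_{i,j}|N(W^l)_{ij}-1|\le\tfrac12\Big\}.$$

**Corollary 1.** On such a graph, let $F$ and $A_H$ be Schur and put $\kappa=\gamma\sup_k\|F^kH\|$. If $L\ge\tau\lceil\log_2(2+\kappa)\rceil$, the design is stable for all contact sequences.

*Proof.* Let $m(l)=N\max_{ij}|(W^l-J)_{ij}|$. The identity $W^{l+l'}-J=(W^l-J)(W^{l'}-J)$ gives $m(l+l')\le m(l)m(l')$. Since $W^l-J\succeq0$, the maximum is attained on the diagonal, and so $m$ is nonincreasing. Hence (8) holds with $d_k=(2+\kappa)^{-k}$. The left side of (9) is then at most $\kappa/(1+\kappa)$. ∎

The number $\kappa$ depends neither on the graph nor on the number of relays. On a path with fixed $\alpha\le1/4$, $\tau$ has order $N^2$. For fixed $K$ and fixed $HC\ne0$, the threshold of [1] has order $N^2\log N$.

### C. Lower bounds on the number of rounds

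**Theorem 3.** Consider designs with constant gains.

(a) Let $\rho(A)>1$. Let the graph consist of $m\ge3$ paths of equal length joined at the contact sensor. Suppose that the $m$ leaves have scalar measurements and all other nodes are relays. If the design is stable for some $\alpha$, $K$ and $G_i$, then

$$L\ge c_2\,N/\log N,$$

where $c_2>0$ depends only on $n$, $m$ and $\rho(A)$.

(b) Let $A=a>1$ and $B=1$. On any connected graph with $W\succeq0$, let $C_i=1$ for one sensor $i$ and let the others be relays. If one design is stable for every fixed contact sensor, then

$$NP_{ii}-1<\frac2{a-1}.$$

In particular, if $a\ge5$ and $L<\tau$, there is a position of the measuring sensor for which no such design exists.

*Proof.* See Appendix D. ∎

The measurements in (a) can be chosen to satisfy Assumption 2. Combining this with Theorem 1(b) gives the following.

**Corollary 2.** Let $(A,B)$ be stabilizable and fix $L\ge1$. A stable design with constant gains exists on every DSN satisfying Assumptions 2 and 3 if and only if $\rho(A)\le1$.

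### D. Conditions of task accomplishment

At a task switch, the robot broadcasts its estimate to the next DSN, as in [1]. The new $e_0$ is the last value of $\bar h_e$. The new $h_0$ is the last value of $\bar h_c$ plus the norm of the jump of the reference. Each of the finitely many tasks excludes only a proper algebraic set of gains, so one $K$ serves all of them in Theorem 1.

**Corollary 3.** Use a stable design in every task. End task $\eta$ when

$$\|D_\eta\|\bar h_c(t)+\|D_\eta r(t)-c_\eta\|\le R_\eta \tag{10}$$

has held at $\mathbb T_\eta+1$ consecutive instants. Suppose that in each task the reference is defined for all $t$, that $D_\eta r(t)\to c_\eta$, and that $R_\eta>\|D_\eta\|\limsup_t\bar h_c(t)$. Then all tasks are accomplished in order and in finite time. The radius condition holds if $R_\eta>0$ and $q_w,q_v$ are small enough.

*Proof.* By Lemma 1, (10) places $x(t)$ in the targeted set. The hypotheses make (10) true for all large $t$. Finally, (5) and (6) bound $\limsup_t\bar h_c(t)$ by a multiple of $q_w+q_v$. ∎

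## V. Design Examples

### A. A planar robot

The robot of [1] has two axes. With sampling period $\Delta$, each axis has

$$A=\begin{pmatrix}1&\Delta\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0\\ \Delta\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix}.$$

Let $L=1$, and let the graph switch arbitrarily among graphs with $\lambda_c\le\lambda<1$. Then (8) holds with $d_k=N\lambda^k$. Let $\mathcal I$ contain one position sensor per axis. On each axis, use

$$H=\begin{pmatrix}2\varepsilon\\ \varepsilon^2/\Delta\end{pmatrix},\qquad K=-\begin{pmatrix}\varepsilon^2/\Delta^2&2\varepsilon/\Delta\end{pmatrix},\qquad \varepsilon=\frac{1-\lambda}{34N}.$$

Stability does not depend on coordinates, so multiply each velocity by $\Delta/\varepsilon$. Then $H=\varepsilon(2,1)^{\sf T}$ and

$$F=(1-\varepsilon)I+\varepsilon\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad A_H=(1-\varepsilon)I+\varepsilon\begin{pmatrix}-1&1\\-1&1\end{pmatrix}.$$

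Both integer matrices have square zero. Expanding the powers gives

$$\sum_k\|CA_H^kH\|\le3,\qquad \sum_k\|CA_H^kBK\|=\sqrt5,\qquad \|F^kH\|\le3\sqrt2\,\varepsilon .$$

These bounds also hold for the two axes together, and $c_C=\sqrt2$. The left side of (9) is thus at most $(24+3\sqrt{10})\,\varepsilon N\lambda/(1-\lambda)<1$. The design is stable even if the robot reads a different sensor at every step.

### B. An unstable scalar plant

Let $A=a>1$, $B=C_1=1$ and $L=1$, on a connected graph with $\alpha\le1/\lambda_{\max}(\mathcal L)$. Choose $K=1/a-a$. Let all estimator gains be zero, except that once every $T$ steps sensor 1 uses

$$G_1=\frac a{T_1},\qquad T_1=(1-a^{-2})\sum_{k\ge0}(W^{k+1})_{s1}\,a^{-2k}>0 .$$

The coordinates $(\xi,\zeta)$ from the proof of Theorem 1(b) remain valid here, with $A_1=a$ and $\Lambda=1$. The number $T_1$ is the one in (13). In these coordinates, the product over one period has the block form

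$$\begin{pmatrix}0&O(a^{T-1})\\ O\big((\lambda_c/a)^{T-1}\big)&O\big((\lambda_c/a)^{T-1}\big)\end{pmatrix}.$$

Rescaling $\xi$ shows that its spectral radius is $O(\lambda_c^{(T-1)/2})$. The design is therefore stable for all sufficiently large $T$, for every $a>1$.

## VI. Conclusions

The inner consensus loop of [1] is not needed for bounded estimation and tracking errors. For generic parameters, periodic gains replace it for every plant allowed in [1]. Constant gains replace it on all networks exactly when $\rho(A)\le1$, and in that case they can also tolerate switching within a task. The smallest error bounds attainable by this estimator with one round remain to be determined.

## Appendix

### A. Useful lemmas

**Lemma 2.** Under Assumption 3, $M(\mathbf 1\otimes\xi)=\mathbf 1\otimes A\xi$ for all $\xi$. If $F$ is Schur, so is the map $M_2$ induced by $M$ on $\mathbb R^{nN}/(\mathbf 1\otimes\mathbb R^n)$.

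*Proof.* The first claim follows from $P\mathbf 1=\mathbf 1$. The map $M_2$ is also induced by $P\otimes F$, and $\rho(P)=1$. ∎

**Lemma 3.** Let $\rho(A)\le1$ and let $(A,C)$ be detectable. There are arbitrarily small matrices $H$ such that $A-HC$ is Schur and

$$\sum_{k\ge0}\|C(A-HC)^kH\|\le2n+1 .$$

*Proof.* First suppose that all eigenvalues of $A$ have modulus one, so that $(A,C)$ is observable. For $\theta\in(0,1)$, define

$$X=\sum_{k\ge0}\theta^{2k}(A^{-k})^{\sf T}C^{\sf T}CA^{-k},\qquad Y=X-C^{\sf T}C,\qquad H=AX^{-1}C^{\sf T}.$$

Then $A^{\sf T}YA=\theta^2X$ and $0\prec Y\preceq X$. Since $A-HC=AX^{-1}Y$,

$$(A-HC)^{\sf T}Y(A-HC)=\theta^2YX^{-1}Y\preceq\theta^2Y .$$

Next, $\det(I+CY^{-1}C^{\sf T})=\det X/\det Y=\theta^{-2n}$. Hence $\|CY^{-1}C^{\sf T}\|\le\beta:=\theta^{-2n}-1$. Also $H^{\sf T}YH=\theta^2CX^{-1}C^{\sf T}\preceq\beta I$.

These inequalities give $\|C(A-HC)^kH\|\le\beta\theta^k$. The sum is thus at most $\beta/(1-\theta)$, which tends to $2n$ as $\theta\to1$. Moreover, $\|H\|^2\le\beta/\lambda_{\min}(Y)\to0$, because $Y$ increases with $\theta$.

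In general, let the columns of $V$ be a basis of the spectral subspace of $A$ for the unit circle, with $AV=VA_1$. Construct $H'$ for $(A_1,CV)$ and put $H=VH'$. Then $(A-HC)V=V(A_1-H'CV)$. On the quotient by $\operatorname{im}V$, the matrix $A-HC$ acts as the stable part of $A$. The claims follow. If $A$ is Schur, take $H=0$. ∎

For a power series $\phi$ with $\phi(0)=1$, define $\sigma_k(\phi)$ by

$$-\omega\,\phi'(\omega)/\phi(\omega)=\sum_{k\ge1}\sigma_k(\phi)\,\omega^k .$$

Then $\sigma_k$ is additive over products and depends only on the coefficients of $\phi$ up to degree $k$. For a matrix $Z$, $\sigma_k(\det(I-\omega Z))=\operatorname{tr}Z^k$.

**Lemma 4.** For every $n$ and every $\varrho\in(0,1)$ there is an integer $c_0$ with the following property. Let $\phi=\sum_ka_k\omega^k$ satisfy $a_0=1$ and

$$|a_k|\le2(2k+1)^n\max_{j\le n}|a_j|\qquad\text{for all }k. \tag{11}$$

Then there are at most $c_0$ complex numbers $z_j$ such that $|\sigma_k(\phi)-\sum_jz_j^k|\le c_0\varrho^{-k}$ for all $k\ge1$.

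*Proof.* Consider all series that satisfy (11) and $\max_{j\le n}|a_j|=1$. They form a set of nonzero holomorphic functions on the unit disk that is compact for locally uniform convergence. Each of them has no zero on some circle $|\omega|=\varrho'$ with $\varrho<\varrho'<1$. The logarithmic derivatives of all nearby functions are uniformly bounded on that circle.

Take a finite cover, and note that $\phi'/\phi$ is unchanged by scaling $\phi$. We obtain $c_0$ such that every $\phi$ in the statement satisfies $|\phi'/\phi|\le c_0$ on some such circle. By the argument principle, the circle encloses at most $c_0$ zeros $\omega_j$, counted with multiplicity. The residue theorem gives

$$\frac1{2\pi\mathrm i}\oint\omega^{-k}\,\frac{\phi'(\omega)}{\phi(\omega)}\,d\omega=\sum_j\omega_j^{-k}-\sigma_k(\phi).$$

Take $z_j=1/\omega_j$. ∎

**Lemma 5.** If $z_1,\dots,z_q\in\mathbb C$ and $|\sum_jz_j^l|\le R^l$ for $l=1,\dots,q$, then $\max_j|z_j|\le2R$.

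*Proof.* By Newton's identities and induction, the $l$-th elementary symmetric function of the $z_j$ has modulus at most $R^l$. For $|z|>2R$, the leading term of $\prod_j(z-z_j)$ therefore exceeds the sum of the other terms in modulus. ∎

### B. Proof of Theorem 1

By Lemma 1, we may set $w=0$ and $v_i=0$.

**Part (a).** Put $\nu=nN$ and $\mathcal I=\{i:C_iA^n\ne0\}$. Sensors outside $\mathcal I$ use zero gains. If $\mathcal I$ is empty, detectability makes $A$ Schur, and then $M$ is Schur. Assume that $\mathcal I\neq\emptyset$, and let

$$\mathcal U=\operatorname{span}\{P^k\iota_i:\ i\in\mathcal I,\ k\ge0\},\qquad \mathcal R=\mathcal U\otimes\mathbb R^n .$$

Since $P^k\iota_i\to\mathbf 1/N$, we have $\mathbf 1\in\mathcal U$. Thus $\mathcal R$ is invariant under every closed-loop matrix $M-\sum_{i\in\mathcal I}\mathbf B_iG_i\mathbf C_i$. All these matrices induce the same Schur map on $\mathbb R^\nu/\mathcal R$, namely the one induced by $P\otimes F$.

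Let $\mathcal N$ be the unobservable subspace of $(M,\operatorname{col}(\mathbf C_i)_{i\in\mathcal I})$. Every closed-loop matrix agrees with $M$ on $\mathcal N$, and $M$ is Schur there. Indeed, by Lemma 2, an eigenvector with eigenvalue $|z|\ge1$ has the form $\mathbf 1\otimes\xi$ with $A\xi=z\xi$. If it is unobservable, then $C_i\xi=0$ for $i\in\mathcal I$. For the other sensors, $C_i\xi=z^{-n}C_iA^n\xi=0$. This contradicts Assumption 2.

It therefore suffices to find a finite gain sequence whose product maps $\mathcal R$ into $\mathcal N$. That product is block triangular for the chain $\mathcal R\cap\mathcal N\subset\mathcal R\subset\mathbb R^\nu$. Its middle diagonal block is zero and the other two are Schur.

*Step 1: Choice of $K$.* For $K\in\mathcal K_0$, the space $\mathbb R^N\otimes\mathcal X_0$ is invariant under $M$, and $M^n$ vanishes on it. A check accent denotes classes and induced maps modulo this space, or modulo $\mathcal X_0$. In particular, $\check A$ is invertible. We require three properties:

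- (G1) $\check F$ is invertible.
- (G2) The reachable subspace of $(\check M,(\check{\mathbf B}_i)_{i\in\mathcal I})$ is all of $\check{\mathcal R}$.
- (G3) For all $i,j\in\mathcal I$, there is $k<\nu$ with $\mathbf C_jM^k\mathbf B_i\ne0$.

Each property says that certain polynomials in $K$ do not all vanish. It is therefore generic if it holds at $K=0$, where $M=P\otimes A$.

At $K=0$, (G1) is clear. The reachable subspace is spanned by the vectors $P^{k+1}\iota_i\otimes\check A^k\xi$. Since $P$ and $\check A$ are invertible, (G2) holds. Finally, $\mathbf C_jM^k\mathbf B_i=(P^{k+1})_{ji}C_jA^k$ is nonzero for large $k$. By the Cayley–Hamilton theorem, it is nonzero for some $k<\nu$.

Fix a stabilizing $K\in\mathcal K_0$ satisfying (G1)–(G3).

*Step 2: Every vector in $\mathcal R\setminus\mathcal N$ can be sent to zero.* Apply zero gains until some sensor $i_0\in\mathcal I$ has a nonzero output $\mathbf C_{i_0}E$. This takes at most $\nu-1$ steps. Call that instant $t=0$. By (G3), choose $k_j<\nu$ with $\mathbf C_jM^{k_j}\mathbf B_{i_0}\ne0$. We take $k_{i_0}=0$, which is possible because $\mathbf C_i\mathbf B_i=P_{ii}C_i$.

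Call $(j,t)$ a *slot* if $j=i_0$ and $0\le t<3\nu$, or if $j\in\mathcal I$ and $\nu\le t<3\nu$. Regard the injections $g_j(t)$ in the slots as free inputs of (4), and set all other injections to zero. Let $\mathcal A$ be the affine space of inputs for which $\check E(3\nu)=0$. It is nonempty by (G2).

We claim that, for each slot $(j,t)$, the affine function $\mathbf C_jE(t)$ is not identically zero on $\mathcal A$. This is clear for $(i_0,0)$. For any other slot, it suffices to give an input which, from the zero initial state, produces $\mathbf C_jE(t)\ne0$ and $\check E(3\nu)=0$. Such an input can be added to any element of $\mathcal A$. There are three cases.

(i) Let $t\le2\nu$. In slot $(i_0,t-1-k_j)$, inject a vector outside the kernel of $\mathbf C_jM^{k_j}\mathbf B_{i_0}$. By (G2), inputs at times $2\nu,\dots,3\nu-1$ can then make $\check E(3\nu)=0$. They do not affect $E(t)$.

(ii) Let $t>2\nu$ and $C_j\mathcal X_0\ne0$. In slot $(j,t-1)$, inject $\xi\in\mathcal X_0$ with $C_j\xi\ne0$. Then $\mathbf C_jE(t)=P_{jj}C_j\xi\ne0$, while $\check E$ remains zero.

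(iii) Let $t>2\nu$ and $C_j\mathcal X_0=0$. The output now depends only on $\check E$. Choose $\xi\in\mathbb R^n/\mathcal X_0$ with $C_j\xi\ne0$. Put $\xi'=\check F^{-1}\check A\xi$ and

$$E_*=\begin{cases}\iota_j\otimes\xi,&j\ne s,\\ \mathbf 1\otimes(\xi-\xi')+\iota_s\otimes\xi',&j=s.\end{cases}$$

Then $E_*\in\check{\mathcal R}$, and its $j$-th block is $\xi$. Direct substitution gives $\check ME_*=P\iota_j\otimes\check F\xi$ if $j\ne s$, and $\check ME_*=P\iota_s\otimes\check A\xi$ if $j=s$. By (G2), inputs at times $t-\nu,\dots,t-1$ can produce $\check E(t)=E_*$. One injection in slot $(j,t)$ then gives $\check E(t+1)=0$.

This proves the claim. A real affine space is not a finite union of proper affine subspaces. Hence some input in $\mathcal A$ makes $o_j(t)=\mathbf C_jE(t)$ nonzero in every slot. Along this trajectory, that input is generated by the gains

$$G_j(t)=-\,g_j(t)\,o_j(t)^{\sf T}/\|o_j(t)\|^2$$

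in the slots and zero gains elsewhere. They give $E(3\nu)\in\mathbb R^N\otimes\mathcal X_0$. After $n$ further steps with zero gains, $E=0$.

*Step 3: Dimension reduction.* Start with one step of zero gains, and let $\Phi$ be the product constructed so far. If $\Phi\mathcal R\not\subset\mathcal N$, choose a vector in $\Phi\mathcal R\setminus\mathcal N$ and append the gains that Step 2 gives for it. This lowers $\dim\Phi\mathcal R$ by at least one.

After at most $\nu$ repetitions, $\Phi\mathcal R\subset\mathcal N$. The total length is at most $1+\nu(4\nu+n-1)\le5\nu^2$. Repeating this gain sequence periodically proves (a).

**Part (b).** If $A$ is Schur, zero gains work. Otherwise let $A_1$ represent the unit-circle part of $A$. Choose $V$ and $\Lambda$ with $AV=VA_1$, $\Lambda A=A_1\Lambda$ and $\Lambda V=I$. Define

$$S=\frac1N\mathbf 1^{\sf T}\otimes\Lambda-\sum_{k\ge0}\iota_s^{\sf T}(P^k-J)\otimes A_1^{-k-1}\Lambda BKF^k. \tag{12}$$

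The series converges whenever $\lambda_c^L\rho(F)<1$. This covers $K=0$ and all stabilizing gains.

Let $S_0$ be the first term of (12). Then

$$S_0M=A_1S_0-\iota_s^{\sf T}(I-J)\otimes\Lambda BK .$$

Using $(P^k-J)\mathbf 1=0$ and shifting the summation index, we obtain $SM=A_1S$. Also $S(\mathbf 1\otimes V)=I$. Put

$$T_i=S\mathbf B_i=\frac\Lambda N-\sum_{k\ge0}(P^{k+1}-J)_{si}\,A_1^{-k-1}\Lambda BKF^k. \tag{13}$$

Diagonalizing $P-J$ and summing the resulting geometric series shows that $T_i$ is a rational function of $K$. At $K=0$ it has full row rank. Hence all $T_i$ have full row rank for generic $K$. Fix such a stabilizing $K$.

Write $\xi=SE$ and $\zeta=E-(\mathbf 1\otimes V)\xi\in\ker S$. By Lemma 2, $A_1$ accounts for all eigenvalues of $M$ outside the open unit disk. Thus $M$ is Schur on the invariant subspace $\ker S$.

Let $C=\operatorname{col}(C_i)$ and $\mathbf C=\operatorname{col}(\mathbf C_i)$. Take $H=[H_1\ \cdots\ H_N]$ from Lemma 3 for the pair $(A_1,CV)$, and set $G_i=T_i^\dagger H_i$. The closed loop becomes

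$$\xi(t+1)=A_1\xi(t)-Ho(t),\qquad \zeta(t+1)=M\zeta(t)-H'o(t),\qquad o=CV\xi+\mathbf C\zeta .$$

Here $H'$ maps into $\ker S$, and $\|H'\|=O(\|H\|)$.

This is a feedback connection of two internally stable systems. The first maps $\mathbf C\zeta$ to $o$ and has $\ell_2$ gain at most $2n+2$. The second maps $o$ to $\mathbf C\zeta$ and has gain $O(\|H\|)$. For small $H$, the product of the gains is below one. The closed-loop matrix is then Schur by the small-gain theorem. ∎

### C. Proof of Theorem 2

**Part (a).** Let $e_{\rm av}=\frac1N\sum_ie_i$, $\tilde e_i=e_i-e_{\rm av}$ and $\tilde E=\operatorname{col}(\tilde e_i)$. Put

$$\delta=\operatorname{col}(C_i\tilde e_i-v_i)_{i\in\mathcal I},\qquad o=Ce_{\rm av}+\delta .$$

Then $g_i=-NH_io_i$ for $i\in\mathcal I$. With $g=\operatorname{col}(g_i)$, equation (4) splits into

$$\begin{aligned}
e_{\rm av}(t+1)&=A_He_{\rm av}(t)-H\delta(t)-BK\tilde e_{s(t)}(t)-w(t),\\
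\tilde E(t+1)&=(P(t)\otimes F)\tilde E(t)+\big((P(t)-J)\otimes I\big)g(t).
\end{aligned}$$

The contribution of $g(t-1-k)$ to $\tilde e_j(t)$ is

$$-\sum_{i\in\mathcal I}\big(N[P(t-1)\cdots P(t-1-k)]_{ji}-1\big)F^kH_i\,o_i(t-1-k).$$

By (8), its norm is at most $d_{k+1}\|F^kH\|\,\|o(t-1-k)\|$. Define recursively, for $Z\in\{I,C\}$,

$$\begin{aligned}
a(t)&=\sqrt N\|F^t\|e_0+\sum_{k<t}d_{k+1}\|F^kH\|\,(b_C+f)(t-1-k),\\
f(t)&=c_C\,a(t)+\sqrt{|\mathcal I|}\,q_v,\\
b_Z(t)&=\|ZA_H^t\|e_0+\sum_{k<t}\Big(\|ZA_H^kH\|f(t-1-k)\\
&\qquad\qquad+\|ZA_H^kBK\|a(t-1-k)+\|ZA_H^k\|q_w\Big),\\
\bar h_e(t)&=a(t)+b_I(t).
\end{aligned}\tag{14}$$

Since $\|P(t)\|\le1$, induction gives $\max_j\|\tilde e_j\|\le a$, $\|\delta\|\le f$ and $\|Ze_{\rm av}\|\le b_Z$. Hence $\max_i\|e_i\|\le\bar h_e$.

Eliminating $f$ and $b_C$ from (14) yields

$$a(t)=a_0(t)+\sum_{k=1}^t\pi_k\,a(t-k).$$

The sequence $\pi$ is nonnegative and decays exponentially. Its sum is the left side of (9). Moreover, $a_0(t)\le c'(\theta_0^te_0+q_w+q_v)$ for some $c'$ and some $\theta_0<1$.

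Choose $\theta\in(\theta_0,1)$ with $\chi=\sum_k\pi_k\theta^{-k}<1$. Induction gives

$$a(t)\le\frac{c'}{1-\chi}(\theta^te_0+q_w+q_v).$$

Since $A_H$ is Schur, $b_I$ has a bound of the same form, possibly with a larger $\theta<1$. This proves (5).

**Part (b).** Let $\mathcal I$ contain all sensors. Since $\rho(A)<1/\lambda$, some induced norm of $A$ is below $1/\lambda$. Hence there is a finite $\Sigma$ such that

$$\sum_kd_{k+1}\|(A+BK)^k\|\le\Sigma$$

for all sufficiently small $K$. Choose $H$ from Lemma 3 with $\big((2n+2)c_C+1\big)\Sigma\|H\|<1$.

Lemma 3, applied to $(A^{\sf T},B^{\sf T})$, also provides arbitrarily small stabilizing gains $K$. Choose one for which the bound $\Sigma$ applies and $\sum_k\|CA_H^kBK\|\le1$. Then $\gamma\le(2n+2)c_C+1$, and (9) follows. ∎

### D. Proof of Theorem 3

**Part (a).** Let each path have $\ell$ edges, so that $N=m\ell+1$, and number the leaves $1,\dots,m$. Let $d$ be the largest integer with $dL<\ell$. By Lemma 1, the matrix $M_{\rm cl}=M-\sum_{i\le m}\mathbf B_iG_i\mathbf C_i$ is Schur. The determinant lemma and Lemma 2 give

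$$\det(I-\omega M_{\rm cl})=\det(I-\omega A)\,\det(I-\omega M_2)\,\det(I_m+\Psi(\omega)),$$

where $\Psi_{ji}(\omega)=\sum_{k\ge0}\omega^{k+1}\mathbf C_jM^k\mathbf B_iG_i$.

Let $W_\infty=I-\alpha\mathcal L_\infty$ be the weight matrix of the one-sided infinite path with endpoint $0$. Put $p_k=(W_\infty^{kL})_{00}$. A walk of at most $dL$ steps from a leaf cannot reach $s$. For $k<d$ it follows that

$$M^k\mathbf B_i=P^{k+1}\iota_i\otimes F^k,\qquad (P^{k+1})_{ii}=p_{k+1},\qquad (P^{k+1})_{ji}=0$$

for distinct leaves $i,j$. Thus $\det(I_m+\Psi)$ agrees up to degree $d$ with $\prod_i\phi_i$, where

$$\phi_i(\omega)=1+\sum_{k\ge0}p_{k+1}\,C_iF^kG_i\,\omega^{k+1}.$$

Both $M_{\rm cl}$ and $M_2$ are Schur and have size at most $nN$. Therefore

$$\Big|\operatorname{tr}A^k+\sum_{i=1}^m\sigma_k(\phi_i)\Big|\le2nN,\qquad 1\le k\le d. \tag{15}$$

We next show that each $\phi_i$ satisfies (11), however large the gains are. The center has degree $m$, so $\lambda_{\max}(\mathcal L)\ge m+1\ge4$ and $\alpha<1/2$. Hence $W_\infty$ is symmetric and entrywise nonnegative, has norm at most one, and has corner entry above $1/2$.

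Write $\beta_l=(W_\infty^l)_{00}$. The spectral theorem gives $\beta_l\le\beta_{l'}$ for even $l'\le l$. Nonnegativity gives $\beta_{l'}\ge\beta_{l'-1}/2$. Consequently,

$$0<p_k\le2p_j\qquad\text{for }j\le k .$$

Now interpolate $z^k$ in Newton form at the eigenvalues of $F$, counted with multiplicity. They lie in the unit disk. The divided difference of order $j$ therefore has modulus at most $\binom kj$. The moduli of the coefficients of the corresponding Newton polynomial sum to at most $2^j$. By the Cayley–Hamilton theorem,

$$F^k=\sum_{j<n}b_{kj}F^j,\qquad \sum_{j<n}|b_{kj}|\le(2k+1)^n .$$

Together with the bound on $p_k$, this proves (11).

Write $\rho=\rho(A)$ and apply Lemma 4 with $\varrho=\rho^{-1/2}$. Put $q_0=n+mc_0$. By (15), there are at most $q_0$ numbers $z_j$, including all eigenvalues of $A$, such that

$$\Big|\sum_jz_j^k\Big|\le(2nN+mc_0)\,\rho^{k/2},\qquad 1\le k\le d .$$

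Let $h=\lfloor d/q_0\rfloor$. If $h\ge1$, apply Lemma 5 to the numbers $z_j^h$ with $R=(2nN+mc_0)\rho^{h/2}$. This gives

$$\rho^{h/2}\le2(2nN+mc_0),$$

which also holds for $h=0$. Hence $h+1=O(\log N)$, with a constant depending only on $n$, $m$ and $\rho$. The claim follows from

$$(N-1)/m=\ell\le(d+1)L\le q_0(h+1)L .$$

**Part (b).** Write $f=a+K\in(-1,1)$ and $g=G_i$. For contact sensor $s$, the closed-loop matrix is

$$M_s=fP+(a-f)\mathbf 1\iota_s^{\sf T}-gP\iota_i\iota_i^{\sf T}.$$

Stability gives $\det(zI-M_s)>0$ for all real $z\ge1$. This determinant is affine in $\iota_s$, which enters through a rank-one term. Averaging over $s$ therefore gives

$$\det\big(zI-fP-(a-f)J+gP\iota_i\iota_i^{\sf T}\big)>0 .$$

Let $\psi_2,\dots,\psi_N$ be orthonormal eigenvectors of $P$ in $\mathbf 1^\perp$, with eigenvalues $\mu_l\in[0,1)$. Apply the determinant lemma and divide by $\prod_l(z-f\mu_l)>0$. For $z\ge1$ we obtain

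$$(z-a)\big(1+g\,\Xi(z)\big)+\frac gN>0,\qquad \Xi(z)=\sum_{l\ge2}\frac{\psi_l(i)^2\mu_l}{z-f\mu_l}.$$

Taking $z=a$ gives $g>0$. Taking $z=1$ then gives $(a-1)N\,\Xi(1)<1$. Since $0<1-f\mu_l\le2$, we have $\Xi(1)\ge(P_{ii}-1/N)/2$. This proves the stated inequality.

Finally, $P-J\succeq0$, so an entry of largest modulus lies on its diagonal. If $L<\tau$, some $i$ has $NP_{ii}-1>1/2$. For $a\ge5$, placing the measuring sensor there violates the inequality. ∎
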